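# Minimax Decisions in Expected Linear Time Under Incompleteness of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who learns only that the outcome lies in some set, without knowing how that set was chosen, can guard against the worst case by finding a coarsening mechanism of maximum conditional entropy. If the possible sets are the edges of a tree on $n$ outcomes, an algorithm of Van Ommen, Koolen and Grünwald finds one in $O(n\log n)$ time. We give a randomized algorithm that is always exact and uses $O(n)$ arithmetic operations in expectation on every input. It applies to trees, and more generally to graphs of any fixed treewidth. On these graphs we obtain the same bound for total variation denoising and isotonic regression with weighted squared error, for which the best published bound we know of on trees is $O(n\log n)$.

**Keywords:** Coarse data · Minimax decision making · Maximum entropy · Treewidth · Total variation · Randomized algorithms

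## 1 Introduction

Consider a decision maker whose loss depends on a random outcome $X$ with a known distribution on a finite set $\mathcal X$. Before acting, she receives a *message* $Y$: a set that contains $X$, taken from a known family $\mathcal Y$. The rule by which the message is selected is hidden from her. She wants her expected loss to be as small as possible under the least favourable such rule.

The Monty Hall puzzle is a small instance. There are three doors, the message is the pair of doors left closed, and the possible messages $\{1,2\}$ and $\{2,3\}$ form a path. Longer paths arise when a measurement is rounded in an unknown direction. If the measurement is an angle or a time of day, the messages form a cycle. In general, when each message has two elements, $(\mathcal X,\mathcal Y)$ is a graph.

Optimal strategies for such problems were characterized in [17], and their computation was studied in [15, 16]. Van Ommen, Koolen and Grünwald [18] solve the problem exactly in $O(n)$ time on paths, using the taut string algorithm [4], and in $O(n\log n)$ time on trees. Here $n=|\mathcal X|$.

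In this paper we remove the logarithm, at the price of randomization, and we enlarge the class of graphs. **For every fixed $k$, a maximin optimal coarsening mechanism on a graph of treewidth at most $k$ can be computed exactly with an expected number of $O(n)$ arithmetic operations** (Theorem 4). The expectation is over the algorithm's own random choices, and nothing is assumed about the distribution of $X$. The bound is optimal, since the output has size $\Omega(n)$. Trees are the case $k=1$, while cycles and series-parallel graphs have treewidth at most $2$.

We obtain this result by solving a more general problem, total variation denoising with squared error, for which the same logarithm appears in the literature. Pardalos and Xue [13] solve isotonic regression on rooted trees in $O(n\log n)$ time. Kolmogorov, Pock and Rolínek [11] solve total variation problems on trees in $O(n\log n)$ time. Their faster bounds, $O(n)$ for quadratic and $O(n\log\log n)$ for piecewise linear data terms, are for paths. Recent work on trees treats harder, nonconvex quadratic programs in quadratic time [5]. On graphs of bounded treewidth, linear time is known for one maximum flow [9], and for parametric search problems that ask for one critical parameter value [6]. Our problem can have $n$ distinct critical values, and all of them are required.

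Several of our ingredients are standard. The link between graph-shaped message structures and network flows goes back to [15], and doubling the vertices to make a graph bipartite is a device of [12]. Level sets of total variation minimizers are known to be minimum cuts [2, 10], whose monotonicity properties follow from [14]. Our balanced decomposition is a variant of Frederickson's clustering [8]. Random pivots are used as in selection algorithms [7], and the idea of saving comparisons by tolerating controlled errors is inspired by the soft heap [3]. Our contribution is a lazy way of evaluating the dynamic program, together with a proof that its exact computations stay within small zones around the solution.

Section 2 fixes the setting. Section 3 translates the decision problem into a total variation problem and solves that in $O(n\log n)$ time. Section 4 brings the expected time down to $O(n)$. The proofs are collected in the appendix.

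## 2 Preliminaries

A *decision problem on a graph* consists of a graph $(\mathcal X,\mathcal Y)$ without isolated vertices, a distribution $p$ on $\mathcal X$ with all $p_x>0$, and a loss function. A *coarsening mechanism* is a distribution $P$ on pairs $(x,y)$ with $x\in y\in\mathcal Y$ whose first marginal is $p$. It satisfies the *RCAR condition* with vector $q\in[0,1]^{\mathcal X}$ if

$$
\begin{aligned}
&P(x\mid y)=q_x &&\text{whenever } x\in y \text{ and } P(y)>0,\\
&q_x+q_{x'}\le 1 &&\text{for all } \{x,x'\}\in\mathcal Y .
\end{aligned}\tag{1}
$$

By [17, Theorem 18], such a mechanism is maximin optimal for every loss function whose generalized entropy is finite, continuous, and symmetric under exchanging two outcomes that have a common neighbour. For logarithmic loss this can be seen directly. Gibbs' inequality bounds the conditional entropy of $X$ given $Y$ under any mechanism by $-\sum_x p_x\log q_x$, and an RCAR mechanism attains the bound. As in [18], the computational task is to find $P$ and $q$ satisfying (1).

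A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that each edge lies in some bag and the bags containing any given vertex form a nonempty subtree. The *treewidth* is the least $k$ for which bags of size at most $k+1$ suffice. For fixed $k$, such a decomposition with $O(n)$ bags can be found in $O(n)$ time [1]. The treewidth of a directed graph is that of the underlying undirected graph.

Throughout, $k$ is fixed and the constants in $O(\cdot)$ may depend on it. *Time* counts arithmetic operations, comparisons and memory accesses at unit cost. Drawing a uniform random integer from a range of size $O(n)$ also costs one step. We write $\sigma+u$ for $\sigma\cup\{u\}$, and put $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$.

## 3 Graphs and Total Variation

### 3.1 Correspondence

Let $(V,A)$ be a directed graph with weights $w_v>0$, targets $a_v\in\mathbb R$ and finite capacities $\kappa_{vv'}\ge0$. The *total variation problem* is to find the unique minimizer $z^*\in\mathbb R^V$ of

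$$
\frac12\sum_{v\in V}w_v(z_v-a_v)^2+\sum_{(v,v')\in A}\kappa_{vv'}\max(0,\,z_v-z_{v'}).\tag{2}
$$

By the subgradient condition, $z=z^*$ if and only if there are flows $\phi_{vv'}\in[0,\kappa_{vv'}]$, equal to $\kappa_{vv'}$ when $z_v>z_{v'}$ and to $0$ when $z_v<z_{v'}$, such that

$$
w_v(z_v-a_v)+\sum_{(v,v')\in A}\phi_{vv'}-\sum_{(v',v)\in A}\phi_{v'v}=0\qquad\text{for all }v.\tag{3}
$$

Given a decision problem, create two vertices $x^+$ and $x^-$ for each outcome $x$. Both have weight $p_x$, and their targets are $1$ and $0$ respectively. For each message $\{x,x'\}$, create arcs $(x^+,x'^-)$ and $(x'^+,x^-)$ of capacity $1$. If $(\mathcal X,\mathcal Y)$ has treewidth at most $k$, doubling every bag shows that this graph has treewidth at most $2k+1$.

**Theorem 1.** *Let $z^*$ solve this instance of (2), and put $q_x=z^*_{x^+}$. Then $0<q_x<1$ for all $x$, and there are numbers $\phi_y\ge0$, vanishing unless $\sum_{x\in y}q_x=1$, such that*

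$$\sum_{y\ni x}\phi_y=p_x(1-q_x)\qquad\text{for all }x.$$

*For any such numbers, $P(x,y)=\phi_y/(1-q_x)$ is a coarsening mechanism that satisfies (1). On graphs of fixed treewidth, such numbers can be computed from $q$ in $O(n)$ time.*

In the Monty Hall puzzle, $q=(2/3,1/3,2/3)$ and $\phi_y=1/9$ for both messages.

### 3.2 Algorithm

We now consider (2) on any directed graph of treewidth at most $k$, and write $n=|V|$. Adding isolated vertices does not change the solution at the other vertices.

For a rooted tree on $V$, let $\mathrm{Ch}(u)$ be the set of children of $u$, and let $D_u$ be its set of descendants, including $u$. The *height* $h_u$ is the number of vertices on a longest downward path from $u$. The *boundary* $B_u$ is the set of vertices outside $D_u$ that are joined to $D_u$ by an arc in either direction. Put $\beta=4(k+1)$.

**Lemma 1.** *In $O(n)$ time, one can add $O(n)$ isolated vertices and build a rooted tree on the enlarged vertex set, with at most two children per vertex, such that:*

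1. *one end of every arc is an ancestor of the other;*
2. *$|B_u|\le\beta$ for all $u$;*
3. *$\max_u h_u=O(\log n)$, and $\sum_u h_u^d=O(n)$ for every fixed $d$.*

Fix this tree. The set $B_u$ consists of ancestors of $u$, and $B_c\subseteq B_u+u$ for $c\in\mathrm{Ch}(u)$. For $S\subseteq D_u\cup B_u$ and $\lambda\in\mathbb R$, define

$$
E_u(S,\lambda)=\sum_{v\in S\cap D_u}w_v(\lambda-a_v)+\sum_{\substack{(v,v')\in A:\ v\in S,\ v'\notin S,\\ \{v,v'\}\cap D_u\ne\emptyset}}\kappa_{vv'} .
$$

For $\sigma\subseteq B_u$, let $F_u(\sigma,\lambda)$ be the minimum of $E_u(S,\lambda)$ subject to $S\cap B_u=\sigma$. For $\rho\subseteq B_u+u$, let $\hat F_u(\rho,\lambda)$ be the minimum subject to $S\cap(B_u+u)=\rho$. Then

$$
\begin{aligned}
\hat F_u(\rho,\lambda)&=\psi_u(\rho,\lambda)+\sum_{c\in\mathrm{Ch}(u)}F_c(\rho\cap B_c,\lambda),\\
F_u(\sigma,\lambda)&=\min\{\hat F_u(\sigma,\lambda),\,\hat F_u(\sigma+u,\lambda)\}.
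\end{aligned}\tag{4}
$$

Here $\psi_u$ collects the vertex term of $u$ and the arcs between $u$ and $B_u$. It is affine in $\lambda$, with slope $w_u$ if $u\in\rho$ and slope $0$ otherwise.

We will work with differences. For $\sigma\subseteq\tau$, put

$$
G_u^{\sigma,\tau}=F_u(\tau,\cdot)-F_u(\sigma,\cdot),\qquad
\hat G_u^{\sigma,\tau}=\hat F_u(\tau,\cdot)-\hat F_u(\sigma,\cdot).
$$

By (4),

$$
\hat G_u^{\sigma,\tau}=\psi_u(\tau,\cdot)-\psi_u(\sigma,\cdot)+\sum_{c\in\mathrm{Ch}(u)}G_c^{\sigma\cap B_c,\ \tau\cap B_c}.\tag{5}
$$

For $\rho\subseteq B_u$, we abbreviate $\Delta_u^\rho=\hat G_u^{\rho,\rho+u}$.

**Lemma 2.** *Let $\sigma\subseteq\tau\subseteq B_u$.*

**(a)** *All functions $G_u$ and $\hat G_u$ are continuous and nondecreasing. Each $\Delta_u^\rho$ is strictly increasing and has a unique zero $\alpha_u^\rho$, which we call a* switch point *of $u$. Moreover, $\alpha_u^\sigma\le\alpha_u^\tau$.*

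**(b)** *Write $G=G_u^{\sigma,\tau}$ and*

$$G_1=\hat G_u^{\sigma+u,\tau+u},\qquad G_2=\hat G_u^{\sigma,\tau+u},\qquad G_3=\hat G_u^{\sigma,\tau}.$$

*Then $G$ equals $G_1$ on $(-\infty,\alpha_u^\sigma]$, equals $G_2$ on $[\alpha_u^\sigma,\alpha_u^\tau]$, and equals $G_3$ on $[\alpha_u^\tau,\infty)$. Furthermore,*

$$
G_1\le G\le G_3,\qquad G=\max(G_1,G_2)\ \text{ on }(-\infty,\alpha_u^\tau],\qquad G=\min(G_2,G_3)\ \text{ on }[\alpha_u^\sigma,\infty).
$$

**(c)** *$F_u(\sigma,\cdot)$ is piecewise linear, and bends only at switch points of vertices in $D_u$.*

**(d)** *We have $z_u^*=\pi_u(z^*)$, where*

$$
\pi_u(z)=\max_{\rho\subseteq B_u}\ \min\Big(\alpha_u^\rho,\ \min_{b\in\rho}z_b\Big).
$$

*For every $\rho\subseteq B_u$ and every $z$, with infinite entries allowed,*

$$
\min\Big(\alpha_u^\rho,\ \min_{b\in\rho}z_b\Big)\le\pi_u(z)\le\max\Big(\alpha_u^\rho,\ \max_{b\in B_u\setminus\rho}z_b\Big).\tag{6}
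$$

This already gives an algorithm, which we call the *full dynamic program*. Store each $F_v(\sigma,\cdot)$ as a sorted list of $O(|D_v|)$ linear pieces, and evaluate (4) from the leaves upward by merging lists. The switch points of all vertices in $D_u$ are found in time

$$
O\Big(\sum_{v\in D_u}|D_v|\Big)=O(h_u|D_u|).\tag{7}
$$

Running this on the whole tree and then applying (d) from the root downward solves (2) deterministically in $O(n\log n)$ time.

## 4 From $O(n\log n)$ to Expected Linear Time

The full dynamic program is slow because a bend may be copied into the list of every ancestor. We will write down only a small part of these lists. Elsewhere, a much weaker kind of information will be enough.

### 4.1 Mathematical Description of the Algorithm

An *estimate* of a nondecreasing function $f$ on $[\lambda,\mu]$ is any number between $f(\lambda)$ and $f(\mu)$. Estimates have three useful properties. They can be added. The sign of an estimate of $\Delta_u^\rho$ tells us something true about $\alpha_u^\rho$. And an estimate on a subinterval is also an estimate on the whole interval, so a vertex may shrink the interval it is asked about until it is one of a few standard intervals.

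The standard intervals come from a *grid* $\Gamma_u$, a finite set of switch points of vertices in $D_u$. The connected components of $\mathbb R\setminus\Gamma_u$ are the *cells* of $u$. They are open intervals, possibly unbounded.

For each $u$ and $\rho\subseteq B_u$, the algorithm maintains a *bracket* $(l_u^\rho,r_u^\rho)$, initially $(-\infty,+\infty)$. At all times,

$$
\text{either}\quad l_u^\rho<\alpha_u^\rho<r_u^\rho\qquad\text{or}\qquad l_u^\rho=\alpha_u^\rho=r_u^\rho.\tag{8}
$$

Algorithm 1 lists five procedures. Estimate and Exact return, respectively, an estimate of $G_u^{\sigma,\tau}$ and its list of pieces on a cell. EstimateSum and ExactSum give the corresponding information about $\hat G_u^{\sigma,\tau}$, using (5). Locate narrows a bracket, and may be called with $\lambda>\mu$.

---

**Algorithm 1:** Lazy evaluation of the dynamic program

**EstimateSum**$(u,\sigma,\tau,\lambda,\mu)$. Evaluate $\psi_u(\tau,\cdot)-\psi_u(\sigma,\cdot)$ at $(\lambda+\mu)/2$. Add Estimate$(c,\sigma\cap B_c,\tau\cap B_c,\lambda,\mu)$ for each child $c$, and return the total.

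**ExactSum**$(u,\sigma,\tau,s,t)$. For each child $c$ with $\sigma\cap B_c\ne\tau\cap B_c$, call Exact$(c,\sigma\cap B_c,\tau\cap B_c,C)$ for every cell $C$ of $c$ that meets $(s,t)$. Return the pieces of (5) on $(s,t)$.

**Locate**$(u,\rho,\lambda,\mu)$. Write $(l,r)$ for the bracket of $(u,\rho)$. While $l<r$ and $l<\lambda$ and $r>\mu$, do whichever of the following applies.

1. Some point of $\bigcup_{c\in\mathrm{Ch}(u)}\Gamma_c$ lies in $(l,r)$. Let $s$ and $t$ be the first and last such points, and let $e=\text{EstimateSum}(u,\rho,\rho+u,s,t)$. If $s=t$ and $e=0$, set $l$ and $r$ to $s$. Otherwise, set $l$ to $s$ if $e\le0$, and set $r$ to $t$ if $e>0$.
2. There is no such point. Set $l$ and $r$ to the zero of the function ExactSum$(u,\rho,\rho+u,l,r)$.

**Estimate**$(u,\sigma,\tau,\lambda,\mu)$, for finite $\lambda\le\mu$.

1. If $\sigma=\tau$, return $0$.
2. If $[\lambda,\mu]$ lies in a cell $C$ of $u$, return the value of Exact$(u,\sigma,\tau,C)$ at $\lambda$.
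3. Replace $\lambda$ and $\mu$ by the first and last points of $\Gamma_u\cap[\lambda,\mu]$. If an answer is stored for these arguments, return it. Otherwise continue, and store the answer.
4. Call Locate$(u,\sigma,\lambda,\mu)$. If $l_u^\sigma\ge\lambda$, return $e_1$.
5. Call Locate$(u,\tau,\lambda,\mu)$. If $r_u^\tau\le\mu$, return $e_3$.
6. Return $\max(e_1,\min(e_2,e_3))$.

Here $e_1,e_2,e_3$ are the results of EstimateSum on $[\lambda,\mu]$ for the pairs $(\sigma+u,\tau+u)$, $(\sigma,\tau+u)$ and $(\sigma,\tau)$. *Each is computed only if the line that returns uses it.*

**Exact**$(u,\sigma,\tau,C)$, for a cell $C=(g,g')$ of $u$.

1. If an answer is stored for these arguments, return a pointer to it. Otherwise continue, and store the answer.
2. For $\rho\in\{\sigma,\tau\}$, call Locate$(u,\rho,g',g)$ and put $\gamma^\rho=\max(g,\min(l_u^\rho,g'))$.
3. Return the concatenation of the following, skipping any call whose interval is empty:
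   - ExactSum$(u,\sigma+u,\tau+u,g,\gamma^\sigma)$,
   - ExactSum$(u,\sigma,\tau+u,\gamma^\sigma,\gamma^\tau)$,
   - ExactSum$(u,\sigma,\tau,\gamma^\tau,g')$.

---

Algorithm 2 chooses the grids and reads off the solution.

---

**Algorithm 2:** The sampled grid algorithm

1. Build the tree of Lemma 1.
2. For each $u$, draw $h_u^6$ vertices from $D_u$, independently and uniformly. For each drawn vertex $v$, run the full dynamic program on $D_v$, and put all switch points of $v$ into $\Gamma_u$.
3. For each $u$, parents before children:
   - For each $\rho\subseteq B_u$, put $\lambda_\rho=\min_{b\in\rho}z_b$ and $\mu_\rho=\max_{b\in B_u\setminus\rho}z_b$, and call Locate$(u,\rho,\lambda_\rho,\mu_\rho)$.
   - Put $z_u=\max_{\rho\subseteq B_u}\min(l_u^\rho,\lambda_\rho)$.

---

**Theorem 2.** *Whatever vertices are drawn, Algorithm 2 terminates with $z=z^*$.*

### 4.2 Efficient Implementation of the Algorithm

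Grids and lists of pieces are kept in sorted arrays, and stored answers are kept in tables indexed by grid positions. Since $|\Gamma_u|=O(h_u^6)$, the work at $u$ is polynomial in $h_u$, apart from the handling of lists of pieces. By Lemma 1, this part sums to $O(n)$. What needs an argument is that few pieces are ever listed.

For this purpose we define two perturbed copies of the solution. They depend only on the input and the grids, and the algorithm never computes them. Let $\lceil t\rceil_u$ be the least element of $\Gamma_u\cup\{+\infty\}$ that is at least $t$. Let $\lfloor t\rfloor_u$ be the greatest element of $\Gamma_u\cup\{-\infty\}$ that is at most $t$. Going down from the root, whose boundary is empty, define vectors $\overline z^{\,u}$ and $\underline z^{\,u}$ on $B_u+u$ by

$$
\begin{aligned}
\overline z^{\,u}_b&=\big\lceil\overline z^{\,\mathrm{pa}(u)}_b\big\rceil_u, &\quad \underline z^{\,u}_b&=\big\lfloor\underline z^{\,\mathrm{pa}(u)}_b\big\rfloor_u &&(b\in B_u),\\
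\overline z^{\,u}_u&=\pi_u(\overline z^{\,u}), & \underline z^{\,u}_u&=\pi_u(\underline z^{\,u}),
\end{aligned}
$$

where $\mathrm{pa}(u)$ is the parent of $u$. Because $\pi_u$ is monotone, Lemma 2(d) gives $\underline z^{\,u}_b\le z^*_b\le\overline z^{\,u}_b$ for all $b\in B_u+u$. The *zone* of $u$ is the open set

$$
Z_u=\bigcup_{b\in B_u}\big(\underline z^{\,u}_b,\ \overline z^{\,u}_b\big).
$$

**Lemma 3.** *In every call* Exact$(u,\sigma,\tau,C)$ *made by Algorithm 2, the cell $C$ is contained in $Z_u$.*

Consider the pairs $(v,\rho)$ with $v\in D_u$ and $\rho\subseteq B_v$. Let $N_u$ be the number of these pairs with $\alpha_v^\rho\in Z_u$. Let $m_u$ be the largest number of them whose switch points lie in a single cell of $u$.

**Lemma 4.** *For all grids, $\sum_uN_u\le2\beta\sum_uh_um_u$. For the random grids of Algorithm 2, $\mathbb E\sum_uh_um_u=O(n)$.*

**Theorem 3.** *For every fixed $k$ and every instance of (2) of treewidth at most $k$, Algorithm 2 runs in expected time $O(n)$.*

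Combining Theorems 1, 2 and 3 gives the main result.

**Theorem 4.** *For every fixed $k$, there is a randomized algorithm that, given a decision problem on a graph with $n$ outcomes and treewidth at most $k$, always returns a coarsening mechanism $P$ and a vector $q$ satisfying the RCAR condition (1) exactly. On every input, its expected number of arithmetic operations and other steps is $O(n)$.*

By alternating the steps of Algorithm 2 with those of the full dynamic program, we can also ensure that no run takes more than $O(n\log n)$ time.

**Corollary 1.** *On graphs of fixed treewidth, the following can be computed exactly in expected time $O(n)$, for arbitrary positive vertex weights: total variation denoising with squared error and nonnegative edge weights, and least-squares isotonic regression on a directed acyclic graph.*

## 5 Conclusion

We have shown that an RCAR coarsening mechanism can be found exactly in expected linear time on trees, and on all graphs of fixed treewidth. The same holds for least-squares total variation denoising and isotonic regression on those graphs.

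The result is asymptotic. The constants in our analysis are large, and we do not claim that the algorithm beats that of [18] at practical sizes. Randomness is used only to choose the grids. We do not know whether a deterministic algorithm can achieve the same bound.

## Appendix

*Proof (Theorem 1).* Let $q$ minimize $\frac12\sum_xp_x(1-q_x)^2$ over $\mathbb R^{\mathcal X}$, subject to $q_x+q_{x'}\le1$ for all messages $\{x,x'\}$. We will show that this is the vector in the theorem. The constraints are linear, so there are multipliers $\phi_y\ge0$, vanishing on slack constraints, with $\sum_{y\ni x}\phi_y=p_x(1-q_x)$. In particular, $q_x\le1$ for all $x$.

Suppose $q_x=1$, and let $x'$ be a neighbour of $x$. Then $q_{x'}\le0$, so some message $y=\{x',x''\}$ has $\phi_y>0$. Its constraint is tight, so $q_{x''}\ge1$. This contradicts $p_{x''}(1-q_{x''})\ge\phi_y>0$. Hence $q_x<1$ for all $x$. Every $x$ therefore lies in a message $\{x,x'\}$ with a positive multiplier, and $q_x=1-q_{x'}>0$. It follows that $\phi_y\le1$ for all $y$.

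Put $z_{x^+}=q_x$ and $z_{x^-}=1-q_x$, and send flow $\phi_y$ along both arcs of each message $y$. On every arc, the value at the tail is at most that at the head, and the flow vanishes if the inequality is strict. Equation (3) holds at $x^+$ and at $x^-$. Thus $z=z^*$.

Now take any numbers $\phi_y$ as in the theorem. Then $\sum_{y\ni x}P(x,y)=p_x$. If $y=\{x,x'\}$ has $\phi_y>0$, then $q_x+q_{x'}=1$, so $P(x,y)=\phi_y/q_{x'}$ and $P(y)=\phi_y/(q_xq_{x'})$. Hence $P(x\mid y)=q_x$, and (1) holds.

To compute $\phi$, keep only the arcs of messages with $q_x+q_{x'}=1$. Add a source with an arc to each $x^+$, and a sink with an arc from each $x^-$, giving both arcs capacity $p_x(1-q_x)$. The multipliers above show that a maximum flow saturates all these new arcs. The network has treewidth at most $2k+3$, and a maximum flow in a network of fixed treewidth can be computed in linear time [9]. Let $\phi_y$ be the average flow on the two arcs of $y$, or $0$ if they were deleted. ∎

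*Proof (Lemma 1).* Take a tree decomposition with $M=O(n)$ bags of size at most $k+1$. By duplicating bags, we may assume that its maximum degree is at most three. We merge the bags into clusters in rounds, starting from single bags. The current clusters always form a tree of maximum degree at most three.

If this tree has $M'\ge2$ nodes, at least $M'/2$ of them have degree at most two. So at least $M'/4$ edges have an end of degree at most two. Each edge touches at most four others, so we can greedily choose a matching of at least $M'/20$ such edges. Contract them. The degree of a merged cluster is at most $2+3-2=3$. After $i$ rounds, at most $(19/20)^iM$ clusters remain. There are thus $O(\log n)$ rounds, taking $O(n)$ time in total.

Assign each vertex to the smallest cluster that includes all bags containing it. A vertex assigned to a merged cluster lies in both end bags of the contracted edge, so every cluster receives at most $k+1$ vertices. They can be identified in constant time by inspecting that edge and the at most three edges leaving the cluster. Give each cluster that received no vertex a new isolated vertex. Arrange the vertices of each cluster in a downward path. For a merged cluster, attach the paths of its two parts below the last vertex.

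The ends of an arc share a bag, so their clusters are nested. This proves property 1.

Let $u$ be assigned to the cluster $K$. Every $b\in B_u$ lies in some bag of $K$. Either $b$ is assigned to $K$ itself, or it lies in both end bags of one of the at most three edges leaving $K$. This proves property 2.

Finally, at most $(19/20)^iM$ clusters are created in round $i\ge0$, where round $0$ creates the single bags. Their vertices have height at most $(k+1)(i+1)$. Property 3 follows because $\sum_i(i+1)^d(19/20)^i$ converges. ∎

*Proof (Lemma 2).* For $\lambda\le\mu$ and any sets $S,S'$,

$$
E_u(S\cup S',\lambda)+E_u(S\cap S',\mu)\le E_u(S,\lambda)+E_u(S',\mu).
$$

Indeed, the arc terms are submodular, and the vertex terms on the left minus those on the right equal $\sum_{v\in(S'\setminus S)\cap D_u}w_v(\lambda-\mu)\le0$. Choosing $S$ and $S'$ to be constrained minimizers, we get, for $\Phi=F_u$ and for $\Phi=\hat F_u$,

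$$
\Phi(\rho\cup\rho',\lambda)+\Phi(\rho\cap\rho',\mu)\le\Phi(\rho,\lambda)+\Phi(\rho',\mu).\tag{9}
$$

(a) Continuity holds because $\Phi(\rho,\cdot)$ is a minimum of finitely many affine functions. Monotonicity is (9) with $\rho\subseteq\rho'$. By (5), $\Delta_u^\rho$ is the sum of a nondecreasing function and an affine function of slope $w_u>0$, so it has a unique zero. Taking $\rho=\sigma+u$, $\rho'=\tau$ and $\lambda=\mu$ in (9) gives $\Delta_u^\tau\le\Delta_u^\sigma$. Hence $\alpha_u^\sigma\le\alpha_u^\tau$.

(b) We have $F_u(\rho,\lambda)=\hat F_u(\rho+u,\lambda)$ for $\lambda\le\alpha_u^\rho$, and $F_u(\rho,\lambda)=\hat F_u(\rho,\lambda)$ for $\lambda\ge\alpha_u^\rho$. Together with (4), this gives all the stated equalities. The inequalities follow from

$$
\begin{aligned}
G-G_1&=\max(0,\Delta_u^\sigma)-\max(0,\Delta_u^\tau)\ge0,\\
G_3-G&=\min(0,\Delta_u^\sigma)-\min(0,\Delta_u^\tau)\ge0 .
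\end{aligned}
$$

(c) This follows from (4) by induction on the height.

(d) Let $E$ denote $E_u$ for the root, and let $\phi$ be the flow in (3) for $z^*$. The capacity of the arcs leaving a set $S$ is at least the net flow out of $S$. Therefore

$$E(S,\lambda)\ge\sum_{v\in S}w_v(\lambda-z^*_v),$$

with equality for $S_\lambda=\{v:z_v^*\ge\lambda\}$. So $S_\lambda$ minimizes $E(\cdot,\lambda)$ and contains every other minimizer.

Let $\rho_\lambda=S_\lambda\cap B_u$. Modifying $S_\lambda$ inside $D_u$ changes $E$ and $E_u$ by the same amount. Hence $u\in S_\lambda$ if and only if some minimizer in the definition of $F_u(\rho_\lambda,\lambda)$ contains $u$. That is,

$$
z_u^*\ge\lambda\iff\alpha_u^{\rho_\lambda}\ge\lambda.\tag{10}
$$

Since $\alpha_u^\rho$ is monotone in $\rho$, the right-hand side is also equivalent to $\pi_u(z^*)\ge\lambda$. Thus $z_u^*=\pi_u(z^*)$.

The lower bound in (6) is immediate. For the upper bound, consider the term of a set $\rho'$ in $\pi_u(z)$. If $\rho'\subseteq\rho$, it is at most $\alpha_u^\rho$. Otherwise, it is at most $z_b$ for some $b\in B_u\setminus\rho$. ∎

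*Proof (Theorem 2).* We show by induction on $h_u$ that the procedures at $u$ terminate, preserve (8), and return what they should. For EstimateSum and ExactSum this follows from (5) and the induction hypothesis.

*Locate.* In case 1 with $s<t$, the strictly increasing affine part of $\Delta_u^\rho$ is evaluated at the midpoint. Therefore $\Delta_u^\rho(s)<e<\Delta_u^\rho(t)$. If $s=t$, then $e=\Delta_u^\rho(s)$. In both situations the update preserves (8), and it removes a grid point of a child from the open interval $(l,r)$. Case 2 finds $\alpha_u^\rho$ and ends the loop. So Locate terminates, and on return

$$
l_u^\rho=r_u^\rho\quad\text{or}\quad l_u^\rho\ge\lambda\quad\text{or}\quad r_u^\rho\le\mu.\tag{11}
$$

*Exact.* Apply (8) and (11) with $(\lambda,\mu)=(g',g)$. In each of the three cases of (11), we get $\gamma^\rho=\max(g,\min(\alpha_u^\rho,g'))$. The returned list is then correct by Lemma 2(b).

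*Estimate.* Lines 1–3 are clearly correct. For the remaining lines we use Lemma 2(b).

- If line 4 returns, then $\alpha_u^\sigma\ge\lambda$, so $G(\lambda)=G_1(\lambda)\le e_1\le G_1(\mu)\le G(\mu)$.
- If line 5 returns, then $\alpha_u^\tau\le\mu$, so $G(\lambda)\le G_3(\lambda)\le e_3\le G_3(\mu)=G(\mu)$.
- If line 6 is reached, then (11) and $\lambda\le\mu$ give $\alpha_u^\sigma\le\mu$ and $\alpha_u^\tau\ge\lambda$.

In the last case, $G(\lambda)=\max(G_1(\lambda),G_2(\lambda))$ and $G(\mu)=\min(G_2(\mu),G_3(\mu))$. We have $e_1\ge G_1(\lambda)$, $e_2\ge G_2(\lambda)$, and $e_3\ge G_3(\lambda)\ge G(\lambda)\ge G_2(\lambda)$. So the answer is at least $G(\lambda)$. Also $e_1\le G_1(\mu)\le G(\mu)$ and $\min(e_2,e_3)\le G(\mu)$. So the answer is at most $G(\mu)$.

It remains to check step 3 of Algorithm 2. Suppose $z_b=z_b^*$ for all $b\in B_u$. By (8) and Lemma 2(d), every term $\min(l_u^\rho,\lambda_\rho)$ is at most $z_u^*$. Take $\rho=\{b\in B_u:z_b^*\ge z_u^*\}$. Then $\lambda_\rho\ge z_u^*>\mu_\rho$, and $\alpha_u^\rho\ge z_u^*$ by (10). This excludes the third case of (11). In either of the other two, $\min(l_u^\rho,\lambda_\rho)\ge z_u^*$. Hence $z_u=z_u^*$. ∎

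*Proof (Lemma 3).* For $\sigma\subseteq\tau\subseteq B_u$, call $(\sigma,\tau;\lambda,\mu)$ *admissible at $u$* if

$$
\overline z^{\,u}_b\ge\lambda\ \text{ for all }b\in\tau,\qquad \underline z^{\,u}_b\le\mu\ \text{ for all }b\in B_u\setminus\sigma .
$$

We do not require $\lambda\le\mu$. Admissibility implies that $(\sigma,\sigma;\lambda,\mu)$ and $(\tau,\tau;\lambda,\mu)$ are admissible too. By (6), it also implies

$$
\overline z^{\,u}_u\ge\min(\alpha_u^\tau,\lambda),\qquad\underline z^{\,u}_u\le\max(\alpha_u^\sigma,\mu).\tag{12}
$$

For $\sigma\subseteq\tau\subseteq B_u+u$, call the tuple *fully admissible* if the defining conditions hold with $B_u+u$ in place of $B_u$. Rounding is outward, so a fully admissible tuple, restricted to $B_c$, is admissible at each child $c$.

We claim that in each call of the following three procedures, the tuple shown is admissible at $u$.

| Call | Tuple |
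|---|---|
| Locate$(u,\rho,\lambda,\mu)$ | $(\rho,\rho;\lambda,\mu)$ |
| Estimate$(u,\sigma,\tau,\lambda,\mu)$ | $(\sigma,\tau;\lambda,\mu)$ |
| Exact$(u,\sigma,\tau,(g,g'))$ | $(\sigma,\tau;g',g)$ |

This suffices. Exact is only called with $\sigma\ne\tau$, and any $b\in\tau\setminus\sigma$ then has $\underline z^{\,u}_b\le g$ and $\overline z^{\,u}_b\ge g'$, so that $(g,g')\subseteq Z_u$.

The claim holds for the calls made by Algorithm 2 itself, because $\underline z^{\,u}\le z^*\le\overline z^{\,u}$. We check that each of the three procedures passes it on to the calls it causes. We use repeatedly that, for $b\in B_u$, the values $\overline z^{\,u}_b$ and $\underline z^{\,u}_b$ are grid points of $u$ or infinite.

*Calls caused by Locate.* During an iteration, $l<\lambda$, $r>\mu$ and $l<\alpha_u^\rho<r$. Admissibility and (12) then give the strict inequalities

$$
\overline z^{\,u}_b>l\ \ (b\in\rho+u),\qquad\underline z^{\,u}_b<r\ \ (b\in(B_u+u)\setminus\rho).
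$$

For $b\in B_c$, they remain true after rounding to the grid of a child $c$. In case 1, a grid point of $c$ above $l$ is at least $s$, and one below $r$ is at most $t$. So the call to Estimate at $c$ is admissible. In case 2, $(l,r)$ lies in a single cell $(g,g')$ of $c$. A grid point of $c$ above $l$ is then at least $g'$, and one below $r$ is at most $g$. So the call to Exact at $c$ is admissible.

*Calls caused by Estimate.* In line 2 we have $g<\lambda\le\mu<g'$, where $C=(g,g')$. A grid point that is at least $\lambda$ is at least $g'$, and one that is at most $\mu$ is at most $g$. So the call to Exact is admissible. Similarly, the shrinking in line 3 preserves admissibility, which covers the calls to Locate. For the calls to EstimateSum we apply (12).

- If line 4 returns, then $\alpha_u^\tau\ge\alpha_u^\sigma\ge\lambda$, so $\overline z^{\,u}_u\ge\lambda$. Thus $(\sigma+u,\tau+u;\lambda,\mu)$ is fully admissible.
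- If line 5 returns, then $\alpha_u^\sigma\le\alpha_u^\tau\le\mu$, so $\underline z^{\,u}_u\le\mu$. Thus $(\sigma,\tau;\lambda,\mu)$ is fully admissible.
- In line 6, $\alpha_u^\tau\ge\lambda$ and $\alpha_u^\sigma\le\mu$. Both bounds hold, so all three tuples are fully admissible.

*Calls caused by Exact.* The calls to Locate are admissible directly. By (12),

$$\overline z^{\,u}_u\ge\min(\alpha_u^\tau,g'),\qquad \underline z^{\,u}_u\le\max(\alpha_u^\sigma,g).$$

If the first or second interval in line 3 is nonempty, then $\gamma^\tau>g$, and so $\overline z^{\,u}_u\ge\gamma^\tau\ge\gamma^\sigma$. If the second or third is nonempty, then $\gamma^\sigma<g'$, and so $\underline z^{\,u}_u\le\gamma^\sigma\le\gamma^\tau$. Hence, for each call ExactSum$(u,\sigma',\tau',s,t)$ that is made, the tuple $(\sigma',\tau';t,s)$ is fully admissible.

Let $(j,j')$ be a cell of a child $c$ that meets $(s,t)$, so that $j<t$ and $j'>s$. A grid point of $c$ that is at least $t$ is at least $j'$, and one that is at most $s$ is at most $j$. So the call to Exact for this cell is admissible. ∎

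*Proof (Lemma 4).* We first show that

$$
\big(\underline z^{\,u}_u,\ \overline z^{\,u}_u\big)\subseteq Z_u.\tag{13}
$$

Let $t<\overline z^{\,u}_u$ and $t\notin Z_u$. By the definition of $\pi_u$, some $\rho$ has $\alpha_u^\rho>t$ and $\overline z^{\,u}_b>t$ for all $b\in\rho$. Since $t\notin Z_u$, each $b\in\rho$ has $\underline z^{\,u}_b\ge t$. By (6), $\underline z^{\,u}_u\ge t$. This proves (13).

Let $c$ be a child of $u$, and let $b\in B_c$. By (13), the interval $(\underline z^{\,u}_b,\overline z^{\,u}_b)$ is contained in $Z_u$, even if $b=u$. Rounding its endpoints outward to $\Gamma_c$ adds only points of the cells of $c$ that contain those endpoints. An endpoint that is already a grid point adds nothing. Thus $Z_c$ is covered by $Z_u$ and at most $2\beta$ cells of $c$, which we call *marked*. The zone of the root is empty. By induction, $Z_u$ is covered by the marked cells of $u$ and its ancestors.

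Charge each pair $(v,\rho)$ counted in $N_u$ to a vertex $u'$, equal to $u$ or an ancestor of $u$, that has a marked cell containing $\alpha_v^\rho$. At most $2\beta m_{u'}$ different pairs are charged to $u'$. Each is charged at most $h_{u'}$ times, since $u$ lies on the path from $u'$ down to $v$. This proves the first inequality.

For the expectation, fix $u$ and write $h=h_u$. Sort the at most $2^\beta|D_u|$ pairs $(v,\rho)$ with $v\in D_u$ by switch point, breaking ties in a fixed way. Cut the sequence into consecutive groups of size $L=2^\beta\lceil|D_u|/h^3\rceil$, of which the last may be incomplete. There are at most $h^3$ complete groups, and each involves at least $|D_u|/h^3$ different vertices. The probability that no vertex of a given complete group is drawn is at most

$$(1-h^{-3})^{h^6}\le e^{-h^3}.$$

The pairs in a cell are consecutive, and none of them belongs to a drawn vertex. So if every complete group has a drawn vertex, then $m_u\le2L$. Consequently,

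$$
\mathbb E\,m_u\le2L+2^\beta|D_u|\,h^3e^{-h^3}=O\big(1+|D_u|/h^3\big).
$$

Vertices of equal height have disjoint sets of descendants. Using Lemma 1,

$$
\mathbb E\sum_uh_um_u=O\Big(\sum_uh_u+\sum_{i\ge1}\frac1{i^2}\sum_{u:\,h_u=i}|D_u|\Big)=O(n).\qquad∎
$$

*Proof (Theorem 3).* *Building the grids.* After numbering the tree in preorder, each $D_u$ is an interval of numbers, so a draw takes constant time. By (7), processing one vertex drawn from $D_u$ takes expected time

$$
O\Big(\frac1{|D_u|}\sum_{v\in D_u}h_v|D_v|\Big)=O(h_u^2).
$$

Including sorting, $\Gamma_u$ is built in expected time $O(h_u^8)$. The sum over $u$ is $O(n)$ by Lemma 1.

*Counting the calls.* Fix $u$ and write $h=h_u$. The grids of $u$ and its children have $O(h^6)$ points, and there are $O(1)$ pairs $(\sigma,\tau)$. The tables at $u$ therefore have size $O(h^{12})$. Estimate gets past line 3 at $u$ only $O(h^{12})$ times, and Exact gets past line 1 only $O(h^6)$ times. So Locate is called $O(h^{12})$ times at $u$. Over all these calls its loop runs $O(h^6)$ times, because brackets only shrink and each iteration either excludes a grid point of a child or finds the switch point. Hence EstimateSum is called $O(h^{12})$ times at $u$, and ExactSum is called $O(h^6)$ times.

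We charge grid searches, table lookups and evaluations of stored lists to the vertex that makes the request. A list at $u$ or at a child of $u$ has $O(|D_u|)=O(2^h)$ pieces, so binary search in it takes $O(h)$ steps. Even with linear scans of the grids, the work at $u$ is $O(h^{18})$, apart from reading and writing pieces in ExactSum and in the procedure that called it.

*Counting the pieces.* By induction on the height, all breakpoints in the lists at $u$ are switch points of vertices in $D_u$. Here we use that grid points are themselves switch points. After binary search for the endpoints, ExactSum reads only pieces that meet its interval, and it merges them in linear time.

If ExactSum is called from Exact, its interval lies in a cell $C$ of $u$, and $C\subseteq Z_u$ by Lemma 3. Each cell is processed $O(1)$ times, and the cells are disjoint. These calls therefore cost $O(N_u)$ beyond what was already counted.

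If ExactSum is called from Locate, its interval lies in a single cell of each child. This happens at most once for each $\rho$. These calls cost an additional $O(\sum_{c\in\mathrm{Ch}(u)}m_c)$.

The total time after building the grids is thus

$$
O\Big(\sum_u\big(h_u^{18}+N_u+m_u\big)\Big),
$$

and its expectation is $O(n)$ by Lemmas 1 and 4. ∎

*Proof (Theorem 4).* The instance of Section 3.1 has $2n$ vertices and treewidth at most $2k+1$. By Theorems 2 and 3, Algorithm 2 solves it exactly in expected time $O(n)$. Theorem 1 then yields $q$ and $P$ in $O(n)$ further steps. ∎

*Proof (Corollary 1).* For total variation denoising, replace each edge by two opposite arcs whose capacity is the weight of the edge. This gives an instance of (2).

For isotonic regression, let $z$ minimize the quadratic term of (2) subject to $z_v\le z_{v'}$ for all $(v,v')\in A$. All its values lie between $\min_va_v$ and $\max_va_v$, since clipping to that range preserves feasibility and cannot increase the error. Its Lagrange multipliers form a nonnegative flow that satisfies (3) and vanishes on slack arcs. The graph is acyclic, so the flow on any arc is at most

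$$\sum_vw_v|z_v-a_v|\le\Big(\max_va_v-\min_va_v\Big)\sum_vw_v .$$

Give every arc the right-hand side as its capacity. Then $z$ satisfies the optimality condition of (2), so Algorithm 2 finds it. ∎

## References

1. Bodlaender, H.L.: A linear-time algorithm for finding tree-decompositions of small treewidth. SIAM J. Comput. **25**, 1305–1317 (1996)
2. Chambolle, A., Darbon, J.: On total variation minimization and surface evolution using parametric maximum flows. Int. J. Comput. Vis. **84**, 288–307 (2009)
3. Chazelle, B.: The soft heap: an approximate priority queue with optimal error rate. J. ACM **47**, 1012–1027 (2000)
4. Davies, P.L., Kovac, A.: Local extremes, runs, strings and multiresolution. Ann. Stat. **29**, 1–65 (2001)
5. Del Pia, A., Khajavirad, A.: Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595 (2026)
6. Fernández-Baca, D., Slutzki, G.: Optimal parametric search on graphs of bounded tree-width. J. Algorithms **22**, 212–240 (1997)
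7. Floyd, R.W., Rivest, R.L.: Expected time bounds for selection. Commun. ACM **18**, 165–172 (1975)
8. Frederickson, G.N.: Data structures for on-line updating of minimum spanning trees, with applications. SIAM J. Comput. **14**, 781–798 (1985)
9. Hagerup, T., Katajainen, J., Nishimura, N., Ragde, P.: Characterizing multiterminal flow networks and computing flows in networks of small treewidth. J. Comput. Syst. Sci. **57**, 366–375 (1998)
10. Hochbaum, D.S.: An efficient algorithm for image segmentation, Markov random fields and related problems. J. ACM **48**, 686–701 (2001)
11. Kolmogorov, V., Pock, T., Rolínek, M.: Total variation on a tree. SIAM J. Imaging Sci. **9**, 605–636 (2016)
12. Nemhauser, G.L., Trotter, L.E.: Vertex packings: structural properties and algorithms. Math. Program. **8**, 232–248 (1975)
13. Pardalos, P.M., Xue, G.: Algorithms for a class of isotonic regression problems. Algorithmica **23**, 211–222 (1999)
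14. Topkis, D.M.: Minimizing a submodular function on a lattice. Oper. Res. **26**, 305–321 (1978)
15. Van Ommen, T.: Better predictions when models are wrong or underspecified. Ph.D. thesis, Leiden University (2015)
16. Van Ommen, T.: Computing minimax decisions with incomplete observations. In: ISIPTA 2017. PMLR, vol. 62, pp. 358–369 (2017)
17. Van Ommen, T., Koolen, W.M., Feenstra, T.E., Grünwald, P.D.: Robust probability updating. Int. J. Approximate Reasoning **74**, 30–57 (2016)
18. Van Ommen, T., Koolen, W.M., Grünwald, P.D.: Efficient algorithms for minimax decisions under tree-structured incompleteness. In: ECSQARU 2019. LNCS. Springer (2019). https://doi.org/10.1007/978-3-030-29765-7_28
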